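# Homological ceiling of the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fixed number of points is perturbed by noise of increasing dimension $d$, the Čech persistence diagram acquires spurious pairs in every possible homological degree. We ask how far up in degree this effect reaches when the sample size may grow polynomially in $d$. We show that all diagrams above a degree of order $\sqrt{d/\log d}$ are empty, although the observed points are still almost equidistant. More precisely, there are three sharp thresholds. At the first the diagram begins to lose pairs, at the second it loses almost all of them, and at the third it becomes empty. The thresholds are explicit and depend on the noise only through its kurtosis. We also determine the minimum, typical and maximum persistence in all degrees simultaneously. Each equals the persistence of the regular simplex times a quadratic factor that vanishes at the corresponding threshold.

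## 1 Introduction

### 1.1 Background

Persistent homology describes a data set through the holes that open and close as balls grow around its points [10]. For a point cloud $P\subset\mathbb R^d$, the Čech complex of radius $r$ consists of the subsets of $P$ that fit in a closed ball of radius $r$. It has the homotopy type of the union of the $r$-balls around $P$.

We use reduced homology over an arbitrary field, and write ${\rm D}_N(P)$ for the Čech persistence diagram in degree $N$. It is a multiset of pairs $\omega=(b_\omega,d_\omega)$ with ${\rm pers}(\omega)=d_\omega-b_\omega>0$, also viewed as bars $[b_\omega,d_\omega)$. Adding the diagonal gives $\bar{\rm D}_N(P)$. The bottleneck and Hausdorff distances are denoted by $d_B$ and $d_H$. The bottleneck distance from a non-empty diagram to the empty one is half its maximum persistence, and the Hausdorff distance is $+\infty$.

### 1.2 Motivation

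Hiraoka, Imoto, Kanazawa and Liu [12] add noise with i.i.d. coordinates of variance $\nu$ to $n$ points, and let $d\to\infty$ with $n$ fixed. The observed cloud then resembles a regular simplex of edge length $\sqrt{2\nu d}$, as in [11]. For $N\le n-2$, the $N$-th diagram of that simplex is a single pair, with multiplicity and persistence

$$M_N=\binom{n-1}{N+1},\qquad \pi_N=\sqrt{\nu d}\left(\sqrt{\tfrac{N+1}{N+2}}-\sqrt{\tfrac{N}{N+1}}\right).\tag{1}$$

They deduce that the observed Čech diagram is strongly inconsistent with the original one in every such degree. They call this the curse of dimensionality on persistence diagrams, and leave growing sample sizes open.

If $n$ is comparable to $d$, the pairwise distances still agree up to a factor $1+o(1)$, and there is room for homology in degrees comparable to $d$. *How far up in homological degree does the curse reach?* The stability theorem cannot settle this, since it does not distinguish an empty diagram from one with many pairs near the diagonal.

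### 1.3 Related work

Damrich, Berens and Kobak [8] document the failure of persistent homology under high-dimensional noise and propose spectral distances as a remedy. Sansford, Whiteley and Rubin-Delanchy [17] allow $n$ to grow and bound the bottleneck error of the rescaled cloud through stability. Random Čech complexes in fixed dimension have been studied through the critical points of the distance function; see [7]. We know of no earlier result that locates the highest non-empty degree when $n$ and $d$ both grow.

In degree $n-2$, the question is whether a random simplex contains its circumcenter. Vatne [18] answered it for a model of full-dimensional simplices. A related question, whether every sample is a support vector of a linear classifier, has the threshold $d=2n\log n$ [1, 15].

Our proofs use the observation that points of unusually small norm act as hubs [16]. They also use the grouping of simplices by smallest enclosing balls [5], apparent pairs [4], and a comparison with the star of a vertex, in the spirit of the spanning acycles of [13].

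### 1.4 Settings

Let $P=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be the deterministic original cloud. The observed cloud $P'$ consists of the points $x_i'=x_i+e_i$. All coordinates of all the $e_i$ are independent copies of a fixed sub-Gaussian variable $\xi$ with

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=\nu>0,\qquad \kappa:=\mathbb E\xi^4/\nu^2-1>0.$$

Gaussian noise has $\kappa=2$. Both $n$ and $P$ may depend on $d$, subject to

$$2\le n\le d^{\beta},\qquad \max_i\|x_i\|^2=o\big(\sqrt{d\log d}\big),\tag{2}$$

where $\beta$ is any fixed constant. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. We write $x_+=\max\{x,0\}$ and $x_+^2=(x_+)^2$.

### 1.5 Our contributions

Put $\Lambda=(\log(n/\sqrt d))_+$ and define $K_1\le K_2\le K_3$ by

$$K_1=\frac{\sqrt{2d}}{\sqrt{\kappa\log n}+\sqrt{(\kappa+4)\Lambda}},\quad K_2=\frac{\sqrt{2d}}{\sqrt{\kappa\log n}},\quad K_3=\frac{\sqrt{2d}}{\sqrt{\kappa\log n}-\sqrt{\kappa\Lambda}}.\tag{3}$$

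They coincide if $n\le\sqrt d$. For Gaussian noise and $n=d$, they equal $\sqrt{d/\log d}$ times $\sqrt6-2$, $1$ and $2+\sqrt2$, respectively. The diagram ${\rm D}_N(P')$ never has more than $M_N$ pairs (Lemma 2.2).

**Main Result A** (Theorem 4.6). *Fix $\varepsilon>0$. W.h.p. the following hold simultaneously for all $0\le N\le n-2$.*

1. *$|{\rm D}_N(P')|=M_N$ if $N\le(1-\varepsilon)K_1$, and $|{\rm D}_N(P')|<M_N$ if $N\ge(1+\varepsilon)K_1$.*
2. *$|{\rm D}_N(P')|\ge(1-\varepsilon)M_N$ if $N\le(1-\varepsilon)K_2$, and $|{\rm D}_N(P')|\le\varepsilon M_N$ if $N\ge(1+\varepsilon)K_2$.*
3. *${\rm D}_N(P')\ne\emptyset$ if $N\le(1-\varepsilon)K_3$, and ${\rm D}_N(P')=\emptyset$ if $N\ge(1+\varepsilon)K_3$.*

Thus, above the ceiling $(1+\varepsilon)K_3$, the union of balls has no homology at any radius. To describe the diagrams below it, list the ratios ${\rm pers}(\omega)/\pi_N$ for $\omega\in{\rm D}_N(P')$. Add zeros until there are $M_N$ entries, and sort them as $\Pi_{N,1}\le\dots\le\Pi_{N,M_N}$.

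**Main Result B** (Theorem 4.6). *Let $\Phi_j(N)=(1-N/K_j)_+^2$. Then, in probability,*

$$\max_{0\le N\le n-2}\left\{\big|\Pi_{N,1}-\Phi_1(N)\big|+\frac1{M_N}\sum_{i=1}^{M_N}\big|\Pi_{N,i}-\Phi_2(N)\big|+\big|\Pi_{N,M_N}-\Phi_3(N)\big|\right\}\to0.$$

For fixed $n$, the last term recovers the maximum persistence found in [12]. We can also say exactly how large $n$ may be before the curse stops affecting every degree.

**Main Result C** (Corollary 4.7). *Fix $\varepsilon\in(0,1)$. If $d\ge(1+\varepsilon)\frac\kappa2n^2\log n$, then w.h.p. $|{\rm D}_N(P')|=M_N$ for all $N\le n-2$. If $d\le(1-\varepsilon)\frac\kappa2n^2\log n$, then w.h.p. ${\rm D}_{n-2}(P')=\emptyset$.*

The thresholds arise as follows, for $\nu=1$. In the regular simplex, each vertex outside a $k$-vertex face misses the smallest enclosing ball of that face by $2d/k$ in squared distance. The observed squared norms vary by order $\sqrt{d\log n}$. Once this exceeds $2d/k$, points of small norm fall inside the balls and cone off cycles.

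The main difficulty is that inner products fluctuate as much as squared norms, so a single cone vertex need not serve all simplices. We let the cone vertex vary within a bounded set, and arrange that each change of vertex is paid for by a drop in the filtration value.

### 1.6 Organization

Section 2 collects the deterministic tools and states the probabilistic input, which is proved in Appendix A. Section 3 estimates the increments of the observed filtration. Section 4 proves the main results and classifies the degrees by consistency level. Section 5 lists open problems.

## 2 Preliminaries

We identify simplices with non-empty subsets of $[n]=\{1,\dots,n\}$, and write $\sigma\cup j$ and $\sigma\setminus j$ for adding and deleting a vertex. Throughout, $k=N+1$ when a degree $N$ is given.

### 2.1 Smallest enclosing balls

Let $p_1,\dots,p_n\in\mathbb R^d$. Denote the radius and center of the smallest enclosing ball of $\{p_i:i\in\sigma\}$ by $r_\sigma$ and $c_\sigma$. This ball is unique. An enclosing ball is the smallest if and only if its center is a convex combination of the enclosed points on its boundary. We fix such a representation $c_\sigma=\sum_i\lambda_i^\sigma p_i$, with $\lambda^\sigma_i=0$ for $i\notin\sigma$.

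For a probability vector $\mu$, put $c_\mu=\sum_i\mu_ip_i$ and $F(\mu)=\sum_i\mu_i\|p_i-c_\mu\|^2$. For every $c\in\mathbb R^d$,

$$F(\mu)=\sum_i\mu_i\|p_i-c\|^2-\|c_\mu-c\|^2.\tag{4}$$

Taking $c=c_\sigma$ gives

$$r_\sigma^2=F(\lambda^\sigma)=\max_{\operatorname{supp}\mu\subseteq\sigma}F(\mu),\qquad \|c_\rho-c_\sigma\|^2\le r_\sigma^2-r_\rho^2\quad(\rho\subseteq\sigma).\tag{5}$$

The next lemma is the argument of [5], without general position.

**Lemma 2.1.** *Let $N\ge1$. Suppose that the ball of every simplex with at least $N+1$ vertices has a point of the cloud in its interior. Then the diagrams in all degrees $\ge N$ are empty.*

*Proof.* Group the simplices by their balls and add the groups in order of radius. A face of $\sigma$ has a smaller radius or the same ball, so every stage is a complex. If a ball has $p_v$ in its interior, its group is closed under adding and deleting $v$, and the relative chain complex of that step is acyclic. The other groups contain only simplices of dimension less than $N$. Hence no step creates homology in a degree $\ge N$. ∎

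### 2.2 Bounds on the lengths of bars

Let $f$ be a function on simplices that is monotone under inclusion and zero on vertices. Put $\mathcal K_t=\{\sigma:f(\sigma)\le t\}$, and let $\ell_i$ be the lengths of its bars in a degree $N\le n-2$.

Let $\mathcal T$ be the family of $k$-subsets of $\{2,\dots,n\}$, so that $|\mathcal T|=M_N$. For $\tau\in\mathcal T$, put $\tau^*=\tau\cup1$ and

$$\ell^+(\tau)=f(\tau^*)-f(\tau),\qquad \ell^-(\tau)=\min_{j\notin\tau}f(\tau\cup j)-\max_{i\in\tau^*}f(\tau^*\setminus i)\le\ell^+(\tau).$$

**Lemma 2.2.** *The number of bars is at most $|\{\tau\in\mathcal T:\ell^+(\tau)>0\}|$. Moreover, for every $\eta\ge0$,*

$$\sum_{\tau\in\mathcal T}(\ell^-(\tau)-\eta)_+\le\sum_i(\ell_i-\eta)_+\le\sum_{\tau\in\mathcal T}(\ell^+(\tau)-\eta)_+.\tag{6}$$

*Proof.* The closed star $\mathcal S_t$ of vertex $1$ in $\mathcal K_t$ is a cone, so $\tilde H_N(\mathcal K_t)\cong H_N(\mathcal K_t,\mathcal S_t)$ naturally in $t$. This is a subquotient of the module of relative $N$-chains, whose bars are $[f(\tau),f(\tau^*))$ for $\tau\in\mathcal T$. The bars of a submodule or quotient of a pointwise finite-dimensional module can be sent injectively to bars of the module that contain them [6, Theorem 4.2]. This proves the count and the upper bound.

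For the lower bound, fix $t$. Consider those $\tau\in\mathcal T$ for which $\partial\tau^*$ lies in $\mathcal K_t$ and $\tau$ has no cofacet in $\mathcal K_{t+\eta}$. Such a $\tau$ occurs in no boundary of $\mathcal K_{t+\eta}$, and it is the only member of $\mathcal T$ occurring in $\partial\tau^*$. These cycles are therefore independent in $\tilde H_N(\mathcal K_{t+\eta})$. Their number is at most the number of bars containing $[t,t+\eta]$. Integrating over $t$ finishes the proof. ∎

From now on we pad the lengths with zeros and sort them as $\ell_1\le\dots\le\ell_{M_N}$.

**Lemma 2.3.** *We have $\ell_1=\min\{f(\tau\cup j)-f(\tau):|\tau|=k,\ j\notin\tau\}$.*

*Proof.* Let $\tau\subset\sigma$ attain the minimum. Order the simplices by $f$ and then by dimension. By minimality, we can break ties so that $\tau$ is the last facet of $\sigma$ and $\sigma$ is the first cofacet of $\tau$.

The boundary matrix in dimension $N+1$ has rank $M_N$. Its column reduction [10] yields $M_N$ pivot pairs, whose differences in $f$ are the $\ell_i$. Reduction only moves a pivot to an earlier row, so each $\ell_i$ is at least the minimum. No column before $\sigma$ has an entry in row $\tau$, so $(\tau,\sigma)$ is a pivot pair. ∎

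The next lemma allows the cone vertex to vary.

**Lemma 2.4.** *Let $\mathcal Y\subseteq\mathcal K$ be complexes on $[n]$, and give each simplex $\rho\in\mathcal Y$ a label $v(\rho)\in[m]$. Suppose that*

$$\rho_0\cup\{v(\rho_0),\dots,v(\rho_p)\}\in\mathcal K$$

*for every chain $\rho_0\subset\dots\subset\rho_p$ in $\mathcal Y$. Then $\tilde H_N(\mathcal Y)\to\tilde H_N(\mathcal K)$ is zero for $N\ge m$.*

*Proof.* Let $\eta=1/(2n)$. For a point $y\in|\mathcal Y|$ in barycentric coordinates and $x\in[0,\eta]$, put $\rho(y,x)=\{i:y_i>x\}\neq\emptyset$. Define continuous maps by

$$\psi(y)_i=\frac{(y_i-\eta)_+}{\sum_j(y_j-\eta)_+},\qquad \phi(y)_i=\frac1\eta\int_0^\eta\mathbf 1\{v(\rho(y,x))=i\}\,dx.$$

The segment from $y$ to $\psi(y)$ lies in $|\mathcal Y|$. The sets $\rho(y,x)$ form a chain whose least element is the support of $\psi(y)$, so the segment from $\psi(y)$ to $\phi(y)$ lies in $|\mathcal K|$. Thus the inclusion is homotopic to $\phi$, which maps into a subcomplex with at most $m$ vertices. ∎

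### 2.3 A refined geometric representation

After rescaling, we assume $\nu=1$ in all proofs. Put

$$L=\log d,\qquad h=\sqrt{dL},\qquad q=\sqrt{d/L},$$

so that $d=hq$ and $h=qL$. Write the Gram matrix of $P'$ as $dI+hR$, and put $a_i=R_{ii}$ and $\zeta_{ij}=(a_i,R_{ij})\in\mathbb R^2$. We number the points so that $a_1\le\dots\le a_n$.

Suppose that $\log n/\log d\to\alpha$. If $\alpha\ge1/2$, define

$$\mathcal E=\{(x,y):x^2/\kappa+y^2\le2\alpha-1\},$$

$$A_0=-\sqrt{2\kappa\alpha},\quad A_1=\sqrt{(\kappa+4)(2\alpha-1)},\quad A_2=0,\quad A_3=-\sqrt{\kappa(2\alpha-1)}.$$

Then $A_1=\max_{\mathcal E}(x+2y)$ and $A_3=\min_{\mathcal E}x$. With $\gamma_j=A_j-A_0>0$, definition (3) gives

$$K_j/q\to2/\gamma_j\qquad(j=1,2,3).\tag{7}$$

**Proposition 2.5.** *There is a constant $C$ such that, for each fixed $\varepsilon\in(0,1)$, the following hold w.h.p. In (G2)–(G5) we assume $\alpha\ge1/2$.*

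- **(G1)** *If $y,y'\in\mathbb R^n$ are supported on a set $S$ with $|S|\le\sqrt d$, then $|y^TRy'|\le C\sqrt{|S|}\,\|y\|\|y'\|+\varepsilon\|y\|_1\|y'\|_1$.*
- **(G2)** *$|a_i-A_0|\le\varepsilon$ for $i\le1/\varepsilon$.*
- **(G3)** *For every $j$, at most $\varepsilon q$ indices $i\ne j$ have $\operatorname{dist}(\zeta_{ij},\mathcal E)\ge\varepsilon$.*
- **(G4)** *For every $j$, at most $\varepsilon n$ indices $i\neq j$ have $\|\zeta_{ij}\|\ge\varepsilon$.*
- **(G5)** *If $\alpha>1/2$, then for every $j$ and every $\zeta\in\mathcal E$, at least $\sqrt d$ indices $i\ne j$ have $\|\zeta_{ij}-\zeta\|<\varepsilon$.*

## 3 Asymptotic behavior of the observed filtration

### 3.1 Reduction to a deterministic sequence

Realize the clouds for all $d$ on one probability space. Every sequence of dimensions has a subsequence along which $\log n/\log d$ converges. By the Borel–Cantelli lemma there is a further subsequence along which, almost surely, (G1)–(G5) hold for each $\varepsilon$ once $d$ is large. It suffices to prove the main results along such a subsequence, for each such outcome. We fix one.

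Simplices, indices and degrees below may depend on $d$ arbitrarily. Since each estimate is proved for all such sequences, it is uniform over the choices. By (G1), we have $\max_{i,j}|R_{ij}|=O(1)$ and

$$\Big\|\sum_iy_ix_i'\Big\|^2=(1+o(1))\,d\,\|y\|^2\qquad\text{if }|\operatorname{supp}y|=O(q).\tag{8}$$

### 3.2 Increments of the radius

We apply Section 2 to $P'$, with $f(\sigma)=4r_\sigma^2/L$. For a simplex $\sigma$ and any $i\in[n]$, put

$$z_i(\sigma)=a_i-2(R\lambda^\sigma)_i,\qquad w_\sigma=\frac{r_\sigma^2-\|c_\sigma\|^2-d}{h},\qquad u_i(\sigma)=z_i(\sigma)-w_\sigma.$$

Expanding the square gives

$$\|x_i'-c_\sigma\|^2-r_\sigma^2=h\big(u_i(\sigma)-2q\lambda_i^\sigma\big).\tag{9}$$

For $i\in\sigma$ the left side is non-positive, and it vanishes if $\lambda_i^\sigma>0$. Hence

$$2q\lambda_i^\sigma=u_i(\sigma)_+\quad(i\in\sigma),\qquad\sum_{i\in\sigma}u_i(\sigma)_+=2q.\tag{10}$$

All the $z_i(\sigma)$ are $O(1)$, so the $u_i(\sigma)$ differ from one another by $O(1)$. Therefore, for simplices of any size,

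$$u_i(\sigma)=\frac{2q}{|\sigma|}+O(1)\quad(i\in[n]),\qquad\|\lambda^\sigma\|_\infty\le\frac1{|\sigma|}+O(1/q).\tag{11}$$

**Lemma 3.1.** *If $|\sigma|=k=O(q)$ and $j\notin\sigma$, then*

$$f(\sigma\cup j)-f(\sigma)=(1+o(1))\,\frac{k}{k+1}\,u_j(\sigma)_+^2.$$

*Proof.* Put $g=hu_j(\sigma)$. If $g\le0$, then $x_j'$ lies in the ball of $\sigma$ by (9), and both sides vanish.

Suppose that $g>0$. Put $H=\|x_j'-c_\sigma\|^2$ and $\eta=g/(2H)\le1/2$. Let $\mu$ be $(1-\eta)\lambda^\sigma$ plus mass $\eta$ at $j$. By (4) and (5),

$$r_{\sigma\cup j}^2\ge F(\mu)=r_\sigma^2+\eta g-\eta^2H=r_\sigma^2+\frac{g^2}{4H}.$$

By (8) and (11), $H=(1+o(1))d(1+\|\lambda^\sigma\|^2)\le(1+o(1))d(1+1/k)$. This gives the lower bound, since $h^2=dL$.

Now take $\mu=\lambda^{\sigma\cup j}$. The entries of $\mu-\lambda^\sigma$ on $\sigma$ sum to $-\mu_j$, so $\|\mu-\lambda^\sigma\|^2\ge\mu_j^2(1+1/k)$. By (4) and (8),

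$$r_{\sigma\cup j}^2\le r_\sigma^2+\mu_jg-(1-o(1))\,d\,(1+1/k)\,\mu_j^2.$$

Maximizing over $\mu_j$ gives the upper bound. ∎

We call $\rho$ and $\rho'$ *close* if $\max_i|z_i(\rho)-z_i(\rho')|\to0$ and $w_\rho-w_{\rho'}\to0$.

**Lemma 3.2.**

*(a) If $\rho\subseteq\tau$, $|\tau|\asymp q$ and $f(\tau)-f(\rho)=o(q)$, then $\rho$ and $\tau$ are close, and $|\rho|\ge1/(2\|\lambda^\tau\|_\infty)$ for large $d$.*

*(b) If $|\rho|\asymp q$ and $|\rho\triangle\rho'|=o(q)$, then $\rho$ and $\rho'$ are close.*

*Proof.* (a) By (5), $\|c_\rho-c_\tau\|^2=o(h)$. Then (8) gives $\|\lambda^\rho-\lambda^\tau\|^2=o(1/q)$, and so $\|\lambda^\rho-\lambda^\tau\|_1\to0$. This proves the assertion on $z$. It also shows that $\lambda^\tau$ gives mass at least $1/2$ to $\rho$, which bounds $|\rho|$. Finally, $\|c_\tau\|^2=O(h)$ by (8) and (11). Thus $\|c_\rho\|^2-\|c_\tau\|^2$ and $r_\rho^2-r_\tau^2$ are both $o(h)$, so $w_\rho-w_\tau\to0$.

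(b) By Lemma 3.1 and (11), adding a vertex to a simplex of size $\asymp q$ raises $f$ by $O(1)$. So (a) applies to $\rho$ and to $\rho'$, with $\tau=\rho\cup\rho'$. ∎

### 3.3 Simplices with many vertices

The rest of this section concerns simplices with at least a constant times $q$ vertices. Their existence forces $\alpha\ge1/2$. For such a simplex, inner products matter at only boundedly many points.

**Lemma 3.3.** *For all $\theta_0,\varepsilon>0$ there is an integer $m$ with the following property. For large $d$ and every $\sigma$ with $|\sigma|\ge\theta_0q$, fewer than $m$ indices $i\in[n]$ have $|z_i(\sigma)-a_i|>\varepsilon$. Moreover,*

$$\min_{v\in[m]}z_v(\sigma)\le A_0+\varepsilon+o(1),\qquad w_\sigma\ge A_3-\frac{2q}{|\sigma|}-o(1).\tag{12}$$

*Proof.* By (11), $\|\lambda^\sigma\|_\infty\le1/l$ for an integer $l\asymp q$. The polytope $\{y\in[0,1]^n:\sum y_i=l\}$ has $0/1$ vertices. Hence $\lambda^\sigma$ is a convex combination of uniform distributions $\mu$ on $l$-element sets.

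Let $y$ have $m$ entries equal to $\pm1$ and all others zero, with $m$ fixed. By (G1),

$$|y^TR\mu|\le C\sqrt{l+m}\,\sqrt{m/l}+o(1)\le2C\sqrt m.$$

Thus $\sum_{i\in S}|z_i(\sigma)-a_i|\le4C\sqrt m$ for every $m$-element set $S$. Any $m>(4C/\varepsilon)^2$ has the stated property.

The first inequality in (12) now follows from (G2). For the second, (10) gives $w_\sigma\ge|\sigma|^{-1}\sum_{i\in\sigma}z_i(\sigma)-2q/|\sigma|$. By the first assertion and (G3), applied with arbitrarily small $\varepsilon$, this average is at least $A_3-o(1)$. ∎

In the next two lemmas, $k/q\to\theta\in(0,\infty)$. We say that a $k$-set $\tau$ has *type $(x,y)$ at $j$* if

$$\frac1k\sum_{i\in\tau}\|\zeta_{ij}-(x,y)\|\to0.$$

**Lemma 3.4.** *If $\tau$ has type $(x,y)$ at $j$, then $u_j(\tau)=2/\theta+a_j-x-2y+o(1)$. For every $(x,y)\in\mathcal E$, some $\tau\in\mathcal T$ has type $(x,y)$ at $1$.*

*Proof.* By Lemma 3.3, $k^{-1}\sum_{i\in\tau}|z_i(\tau)-x|\to0$. So (10) gives $(x-w_\tau)_+\to2/\theta$, that is, $w_\tau\to x-2/\theta$. Since $\|\lambda^\tau\|_\infty=O(1/k)$, we also have $(R\lambda^\tau)_j\to y$. This proves the formula.

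The existence of $\tau$ follows from (G5) if $\alpha>1/2$. If $\alpha=1/2$, then $\mathcal E=\{(0,0)\}$ and every $\tau$ works by (G3). ∎

**Lemma 3.5.** *Suppose that $\tau\in\mathcal T$ has type $(x,0)$ at $j$, uniformly in $j\in[n]$. Put $U=2/\theta+A_0-x$. Then $\ell^\pm(\tau)\to U_+^2$. If $U<0$, then $\ell^+(\tau)=0$ for large $d$.*

*Proof.* Lemma 3.4 and (G2) give $u_1(\tau)\to U$ and $\min_ju_j(\tau)\to U$. Lemma 3.1 then gives the assertions on $\ell^+$, and also

$$\min_{j\notin\tau}f(\tau\cup j)\ge f(\tau^*)-o(1).$$

Each facet $\tau^*\setminus i$ is close to $\tau$ by Lemma 3.2(b). Hence $u_i(\tau^*\setminus i)\ge U-o(1)$, and so $f(\tau^*)-f(\tau^*\setminus i)\ge U_+^2-o(1)$. It follows that $\ell^-(\tau)\ge U_+^2-o(1)$. ∎

## 4 The three thresholds

In this section, $\ell_1\le\dots\le\ell_{M_N}$ are the padded lengths of the bars of $P'$ in degree $N$, measured by $f$.

### 4.1 Low degrees

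**Proposition 4.1.** *If $k=o(q)$, then $\ell_i=(1+o(1))\,4q^2/(k(k+1))$ uniformly in $i$.*

*Proof.* By (11), $u_j(\tau)=(1+o(1))2q/k$ for all $k$-sets $\tau$ and all $j$. So every increment in Lemma 3.1 has the stated size. Lemma 2.3 bounds $\ell_1$ from below, and (6) gives $\ell_{M_N}\le\max_\tau\ell^+(\tau)$. ∎

### 4.2 Minimum and typical persistence

In Propositions 4.2–4.4 we assume $k/q\to\theta\in(0,\infty)$.

**Proposition 4.2.** *We have $\ell_1\to(2/\theta-\gamma_1)_+^2$. If $2/\theta<\gamma_1$, then $\ell_1=0$ for large $d$.*

*Proof.* Let $|\tau|=k$, $j\notin\tau$ and $\lambda=\lambda^\tau$. By (10) and Lemma 3.3,

$$w_\tau=\sum_i\lambda_iz_i(\tau)-2q\|\lambda\|^2\le\sum_i\lambda_ia_i-\frac2\theta+o(1).$$

Therefore

$$u_j(\tau)\ge a_j-\sum_i\lambda_i(a_i+2R_{ij})+\frac2\theta-o(1)\ge A_0-A_1+\frac2\theta-o(1).$$

The last step uses (G2), (G3) and $\|\lambda\|_\infty=O(1/q)$.

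Now take $\tau\in\mathcal T$ whose type at $1$ maximizes $x+2y$ on $\mathcal E$. Then $u_1(\tau)\to2/\theta-\gamma_1$ by Lemma 3.4. Lemmas 2.3 and 3.1 give both assertions. ∎

**Proposition 4.3.** *Let $\delta=(2/\theta-\gamma_2)_+^2$. Then $M_N^{-1}\sum_i|\ell_i-\delta|\to0$. If $2/\theta<\gamma_2$, then $|{\rm D}_N(P')|=o(M_N)$.*

*Proof.* Keep the cloud fixed and choose $\tau\in\mathcal T$ uniformly. Apply (G4) and Hoeffding's inequality for sampling without replacement [14]. With probability at least $1-ne^{-2\varepsilon^2k}\to1$, for every $j$ at most $3\varepsilon k$ indices $i\in\tau$ have $\|\zeta_{ij}\|\ge\varepsilon$.

Letting $\varepsilon\to0$ slowly, we see that Lemma 3.5 applies with $x=0$ to all but $o(M_N)$ members of $\mathcal T$. The others have $\ell^+(\tau)=O(1)$. Using (6) with $\eta=0$ and with $\eta=\delta$, we obtain

$$\frac1{M_N}\sum_i\ell_i\to\delta,\qquad\frac1{M_N}\sum_i(\ell_i-\delta)_+\to0.$$

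The first assertion follows from $|x|=2x_+-x$. The second follows from the count in Lemma 2.2 and the last part of Lemma 3.5. ∎

### 4.3 Maximum persistence and the ceiling

**Proposition 4.4.** *We have $\ell_{M_N}\to(2/\theta-\gamma_3)_+^2$.*

*Proof.* Take $\tau\in\mathcal T$ of type $(A_3,0)$ at $1$. Then $k^{-1}\sum_{i\in\tau}|a_i-A_3|\to0$. The only point of $\mathcal E$ with first coordinate $A_3$ is $(A_3,0)$. So (G3) shows that $\tau$ has this type at every $j$, uniformly. By (6) and Lemma 3.5,

$$\ell_{M_N}\ge\ell^-(\tau)\to(2/\theta-\gamma_3)_+^2.$$

For the upper bound, fix $0<\varepsilon<\gamma_3/4$ and choose constants in the following order.

- By (11), choose $\theta_0>0$ with $1/(2\|\lambda^\tau\|_\infty)\ge2\theta_0q$ for all $k$-sets $\tau$.
- Take $m=m(\theta_0,\varepsilon)$ from Lemma 3.3.
- By Lemma 3.1 and (11), choose $C_1$ such that adding a vertex to a simplex of size between $\theta_0q$ and $k+m$ raises $f$ by at most $C_1$.

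*Step 1: labels.* Form a graph on all simplices by joining $\rho$ to $\rho\cup i$ whenever $i\notin\rho$ and $z_i(\rho)\le A_0+\varepsilon$. In each connected component choose a simplex $\rho^\circ$, and an index $v\in[m]$ minimizing $z_v(\rho^\circ)$. Give this label to the whole component. We claim that

$$z_{v(\rho)}(\rho)\le A_0+\varepsilon+o(1)\qquad\text{if }\theta_0q\le|\rho|\le k.\tag{13}$$

Let $W=\{i\in[n]:z_i(\rho)\le A_0+2\varepsilon\}$. By Lemma 3.3, all but at most $m$ elements of $W$ have $a_i\le A_0+3\varepsilon<A_3-\varepsilon$. Hence $|W|=o(q)$ by (G3).

Suppose that $\rho'\triangle\rho\subseteq W$ and that $\rho'$ is joined to $\rho'\triangle\{i\}$. Both ends of this edge differ from $\rho$ in at most $|W|+1$ vertices. Lemma 3.2(b) gives $z_i(\rho)\le A_0+\varepsilon+o(1)$, with an error independent of the edge. So $i\in W$ for large $d$.

By induction along paths, every $\rho'$ in the component of $\rho$ satisfies $\rho'\triangle\rho\subseteq W$. In particular $\rho^\circ$ is close to $\rho$, and (13) follows from (12).

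*Step 2: chains.* Let $\rho_0\subset\dots\subset\rho_p=\tau$ be a chain that adds one vertex at each step, with $|\tau|=k$. Let $V\subseteq[m]$ be its set of labels. We claim that

$$f(\rho_0\cup V)\le f(\tau)+(2/\theta-\gamma_3+\varepsilon)_+^2+o(1).\tag{14}$$

Suppose first that $f(\tau)-f(\rho_0)>mC_1$. Let $i$ be the last index with $f(\tau)-f(\rho_i)>mC_1$. Lemma 3.2(a) gives $|\rho_{i+1}|\ge2\theta_0q$, so $|\rho_i|\ge\theta_0q$. Hence

$$f(\rho_0\cup V)\le f(\rho_i\cup[m])\le f(\rho_i)+mC_1<f(\tau).$$

Suppose next that $f(\tau)-f(\rho_0)\le mC_1$. By Lemma 3.2, all the $\rho_i$ have at least $\theta_0q$ vertices and are close to $\tau$. The same holds for $\rho_0\cup V'$ whenever $V'\subseteq V$. Put $g=(A_0+\varepsilon-w_\tau)_+^2$. By (13) and Lemma 3.1, adding the labels one at a time gives

$$f(\rho_0\cup V)\le f(\rho_0)+|V|\,g+o(1).$$

The label changes in at least $|V|-1$ steps of the chain. Such a step $\rho_i\subset\rho_i\cup j$ is not an edge of the graph. So $z_j(\rho_i)>A_0+\varepsilon$, and the step raises $f$ by at least $g-o(1)$. Since $|V|\le m$,

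$$f(\tau)\ge f(\rho_0)+(|V|-1)\,g-o(1).$$

Thus $f(\rho_0\cup V)\le f(\tau)+g+o(1)$. The bound on $w_\tau$ in (12) now gives (14).

*Step 3: conclusion.* Put $\delta=(2/\theta-\gamma_3+\varepsilon)_+^2+\varepsilon$. For any $t$, let $\mathcal Y$ consist of the $N$-simplices of $\mathcal K_t$ and their faces. It carries every $N$-cycle of $\mathcal K_t$. Every chain in $\mathcal Y$ extends to a chain in $\mathcal Y$ of the kind in Step 2, with the same least element.

By (14) and Lemma 2.4, for large $d$ the map $\tilde H_N(\mathcal K_t)\to\tilde H_N(\mathcal K_{t+\delta})$ is zero for all $t$. Hence $\ell_{M_N}\le\delta$. Letting $\varepsilon\to0$ completes the proof. ∎

Beyond the third threshold, the bars disappear altogether.

**Proposition 4.5.** *If $\alpha\ge1/2$ and $k/q\to\theta\in(2/\gamma_3,\infty]$, then ${\rm D}_N(P')=\emptyset$ for large $d$.*

*Proof.* Take $0<\varepsilon<\gamma_3-2/\theta$. By (12), for every $\sigma$ with $|\sigma|\ge k$ there is $v\in[m]$ with

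$$u_v(\sigma)\le2/\theta-\gamma_3+\varepsilon+o(1)<0.$$

By (9), $x_v'$ lies in the interior of the ball of $\sigma$. Lemma 2.1 applies. ∎

### 4.4 Main results and classification of the degrees

**Theorem 4.6.** *Under the settings of Section 1.4, Main Results A and B hold.*

*Proof.* We first convert lengths into persistence. We have $F(\mu)=d(1-\|\mu\|^2)+O(h)$, so (5) gives $r_\sigma^2=d(1-1/|\sigma|)+O(h)$. Births in degree $N$ are radii of $k$-sets, and deaths are radii of $(k+1)$-sets. Since ${\rm pers}(\omega)=(d_\omega^2-b_\omega^2)/(d_\omega+b_\omega)$, we obtain

$$\Pi_{N,i}=(1+o(1))\,\frac{k(k+1)}{4q^2}\,\ell_i\tag{15}$$

uniformly in $N$ and $i$.

By Section 3.1, it suffices to check the assertions for every sequence $N=N(d)\le n-2$ with $k/q\to\theta\in[0,\infty]$.

If $\theta=0$, then $N/K_j\to0$, because (2) bounds $K_1/q$ away from zero. Proposition 4.1 and (15) show that all $M_N$ ratios tend to $1$, as required.

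If $\theta>0$, then $\alpha\ge1/2$, and (7) gives $N/K_j\to\theta\gamma_j/2$. For $\theta=\infty$, all assertions follow from Proposition 4.5. For finite $\theta$,

$$\frac{\theta^2}{4}\Big(\frac2\theta-\gamma_j\Big)_+^2=\lim\Phi_j(N),$$

so Propositions 4.2–4.4 and (15) give Main Result B.

If $N\le(1-\varepsilon)K_j$, this limit is positive, which gives the first half of item $j$ in Main Result A. If $N\ge(1+\varepsilon)K_j$, then $2/\theta<\gamma_j$. The second half of item $j$ then follows from Proposition 4.2, 4.3 or 4.5, respectively. ∎

**Corollary 4.7.** *Main Result C holds.*

*Proof.* In the first case, $n\le\sqrt d$ for large $d$, so $K_1=K_2\ge n\sqrt{1+\varepsilon}$. In the second case $n\to\infty$. If $n\le\sqrt d$, then $K_3=K_2\le n\sqrt{1-\varepsilon}$. If $n>\sqrt d$, then $K_3=O(q)=o(n)$. Now apply Main Result A. ∎

We can now place each degree in the classification of [12].

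**Corollary 4.8.** *Suppose that $P$ lies in an $s$-dimensional subspace and that $s\le N=N(d)\le n-2$. Then, in probability,*

$$d_B\big(\bar{\rm D}_N(P),\bar{\rm D}_N(P')\big)\to\begin{cases}\infty,&N/d^{1/4}\to0,\\ \sqrt\nu/(4c^2),&N/d^{1/4}\to c\in(0,\infty),\\ 0,&N/d^{1/4}\to\infty.\end{cases}$$

*W.h.p., $d_H({\rm D}_N(P),{\rm D}_N(P'))$ is $+\infty$ if $N\le(1-\varepsilon)K_3$, and is $0$ if $N\ge(1+\varepsilon)K_3$.*

*Proof.* A finite union of balls in $\mathbb R^s$ has no reduced homology in degrees $\ge s$, so ${\rm D}_N(P)=\emptyset$. The bottleneck distance is therefore $\pi_N\Pi_{N,M_N}/2$. We have $\pi_N\asymp\sqrt d/(N+1)^2$, and $\pi_N\sim\sqrt{\nu d}/(2N^2)$ as $N\to\infty$. Now apply Theorem 4.6. ∎

### 4.5 Normalization raises the ceiling

Data are often rescaled to unit norm before analysis. This changes the distances between noise points only by a common scale and factors $1+o(1)$. Yet it can bring homology back far above $K_3$. The proof is a leave-one-out argument like that of [15].

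**Proposition 4.9.** *Let the noise be Gaussian, let $p_i=e_i/\|e_i\|$, and put $k=\min\{n,\lfloor d/(5\beta\log d)\rfloor\}$. Then w.h.p. the cloud $\{p_i\}$ has a non-empty diagram in degree $k-2$ or $k-1$.*

*Proof.* Use the original numbering, and let $\sigma=[k]$. For $j\in[n]$, the center $c=c_{\sigma\setminus j}$ is independent of $p_j$, and $r_{\sigma\setminus j}^2=1-\|c\|^2$ by (4). So $p_j$ lies outside the ball of $\sigma\setminus j$ if and only if $\langle p_j,c\rangle<\|c\|^2$.

Since $k=o(d)$, (A.1) below shows that w.h.p. the Gram matrix of $p_1,\dots,p_k$ has all eigenvalues at least $1/2$. Then $\|c\|^2\ge1/(2k)$ for every $j$. For a unit vector $y$, the spherical cap bound [3] gives

$$\mathbb P\big(\langle p_j,y\rangle\ge(2k)^{-1/2}\big)\le e^{-d/(4k)}=o(1/n).$$

Hence w.h.p. every $p_j$ lies outside the ball of $\sigma\setminus j$. Then $\sigma$ is alone in its group, in the sense of Lemma 2.1. The relative chain complex at radius $r_\sigma$ is the direct sum over the groups of that radius, so it has homology in degree $k-1$. By the long exact sequence, a bar of degree $k-1$ begins or a bar of degree $k-2$ ends. ∎

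## 5 Discussion

Almost equal distances do not make the Čech diagrams of high degree behave like those of a regular simplex. Small differences in norm decide where the spurious homology ends. Table 1 summarizes the situation of Corollary 4.8, with the thresholds $K_j$ understood up to factors $1\pm\varepsilon$.

**Table 1.** The curse of dimensionality by degree.

| Degree | Number of pairs | Level in the sense of [12] |
|---|---|---|
| $N\ll d^{1/4}$ | $M_N$ | strong bottleneck inconsistency |
| $N\asymp d^{1/4}$ | $M_N$ | bottleneck inconsistency (III) |
| $d^{1/4}\ll N<K_1$ | $M_N$ | bottleneck consistency |
| $K_1<N<K_2$ | $(1-o(1))M_N$, but fewer than $M_N$ | bottleneck consistency |
| $K_2<N<K_3$ | $o(M_N)$, but not zero | bottleneck consistency |
| $N>K_3$ | $0$ | the diagrams are equal |

The following questions remain open.

1. Our results are first-order asymptotics. We have not determined the widths of the three transitions or the fluctuations of the highest non-empty degree.
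2. The proof uses the polynomial growth of $n$ to work with boundedly many cone vertices. Faster growth needs a different argument.
3. Heavy tails create additional homology in fixed dimension [2]. We do not know how they, or correlated coordinates, move the ceiling.
4. Proposition 4.9 gives only a lower bound for normalized data. The ceiling of the Rips filtration is also not addressed here.

## Appendix A. Proof of Proposition 2.5

Here the points carry their original numbering, except in the statement of (G2). By the sub-Gaussian tail bound and (2), w.h.p.

$$\max_{i,j}|\langle x_i,e_j\rangle|=O\big(\sqrt L\max_i\|x_i\|\big)=o(h).$$

Also $\max_{i,j}|\langle x_i,x_j\rangle|=o(h)$. So the original cloud changes each entry of $R$ by $o(1)$. This accounts for the second term in (G1), and it is absorbed by $\varepsilon$ in (G2)–(G5). We may therefore assume that all $x_i$ are zero.

### A.1 Submatrices of the Gram matrix

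Let $E_S$ be the matrix with columns $e_i$, $i\in S$. By [19, Theorem 4.6.1], with probability at least $1-2e^{-t^2}$ all its singular values lie within $C'(\sqrt{|S|}+t)$ of $\sqrt d$. Here $C'$ depends only on $\xi$. If $\sqrt{|S|}+t\le\sqrt d$, this implies

$$\|E_S^TE_S-dI\|_2\le C''\sqrt d\,\big(\sqrt{|S|}+t\big).\tag{A.1}$$

Take $t^2=(\beta+1)|S|L$. There are at most $d^{\beta l}$ sets of size $l$, so the total failure probability over $|S|\le\sqrt d$ is at most $2\sum_{l\ge1}d^{-l}\to0$. Dividing (A.1) by $h$ gives (G1).

### A.2 Joint moderate deviations

Call $y\in\mathbb R^d$ *regular* if

$$\big|\|y\|^2-d\big|\le d^{2/3},\qquad\Big|\sum_ly_l\Big|\le d^{2/3},\qquad\|y\|_\infty\le L.$$

By Bernstein's inequality and the sub-Gaussian tail bound, w.h.p. all the $e_j$ are regular.

Let $y$ be regular, let $e$ be a noise vector, and put $\zeta=h^{-1}(\|e\|^2-d,\langle e,y\rangle)$. Near the origin,

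$$\Psi(b_1,b_2):=\log\mathbb E\exp\big(b_1(\xi^2-1)+b_2\xi\big)=\tfrac12\big(\kappa b_1^2+2b_1b_2\mathbb E\xi^3+b_2^2\big)+O(\|b\|^3).$$

Since $L/h=1/q$ and $d/q^2=L$, regularity gives, for fixed $b\in\mathbb R^2$,

$$\frac1L\log\mathbb E\exp\big(L\langle b,\zeta\rangle\big)=\frac1L\sum_{l=1}^d\Psi\Big(\frac{b_1}q,\frac{b_2y_l}q\Big)\to\frac{\kappa b_1^2+b_2^2}2.$$

The limit is finite and differentiable, and its Legendre transform is $J(x,x')=(x^2/\kappa+x'^2)/2$. The Gärtner–Ellis theorem [9, Theorem 2.3.6] therefore yields

$$\mathbb P(\zeta\in B)\le d^{-\inf_BJ+o(1)}\ \ (B\text{ closed}),\qquad\mathbb P(\zeta\in B)\ge d^{-\inf_BJ-o(1)}\ \ (B\text{ open}).\tag{A.2}$$

These bounds hold for every sequence of regular vectors, and hence uniformly in $y$.

### A.3 Counting

We have $J(A_0,0)=\alpha$. By (A.2) for half-planes, the expected number of $i$ with $a_i\le A_0-\varepsilon$ tends to zero. The number with $a_i<A_0+\varepsilon$ is binomial, with mean tending to infinity. This proves (G2).

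Now condition on a regular $e_j$. For a set $B$, the count $Z=|\{i\ne j:\zeta_{ij}\in B\}|$ is binomial. It satisfies the Chernoff bounds

$$\mathbb P(Z\ge x)\le2^{-x}\quad(x\ge6\,\mathbb EZ),\qquad\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}.$$

Note that $\mathcal E=\{J\le\alpha-1/2\}$. In each case below, (A.2) gives the stated bound on $\mathbb EZ$ for some $c>0$.

- If $B$ is the set of points at distance at least $\varepsilon$ from $\mathcal E$, then $\mathbb EZ\le d^{1/2-c}$. So $\mathbb P(Z\ge\varepsilon q)\le2^{-\varepsilon q}$.
- If $B$ is the set of points of norm at least $\varepsilon$, then $\mathbb EZ\le nd^{-c}$. So $\mathbb P(Z\ge\varepsilon n)\le2^{-\varepsilon n}$.
- If $\alpha>1/2$ and $B$ is an open disc of radius $\varepsilon/2$ centered in $\mathcal E$, then $B$ meets the interior of $\mathcal E$ and $\mathbb EZ\ge d^{1/2+c}$. So $\mathbb P(Z<\sqrt d)\le e^{-\sqrt d}$.

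Each of these probabilities is $o(1/n)$. A union bound over $j$ proves (G3) and (G4). Covering $\mathcal E$ by finitely many discs of the last kind proves (G5). ∎
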